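# Speed and Stability in Computing Square Roots of Floquet Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Floquet Hamiltonian with the symmetries of a periodically driven system can be obtained from a square root of the Floquet operator $U$ that has those symmetries. Rational iterations with unitary iterates produce such roots, but they slow down when the gap $\ell$ in the spectrum of $U$ at $-1$ is small. We ask how far they can be accelerated before they cease to be backward stable.

We answer this for worst-case errors of size $\delta$ in each step. If the iteration of Loring and Vides stops after $m$ steps, its backward error is $O(m^2\delta\log\log(1/\delta))$, whatever the gap. The Zolotarev iteration of degree $2n+1$, the fastest in exact arithmetic, can amplify a single error by a factor of order $\ell^{-1/(2n+1)}$. Any convergent iteration of that degree whose scalar iterates stay in the right half-plane, and which amplifies errors by at most a power of $\log(1/\ell)$, needs $(1-o(1))\log_{n+1}\log(1/\ell)$ steps to open the gap. For $\ell\ge10\delta$ we construct iterations that attain this count with backward error $O(\delta(\log\log(1/\delta))^3)$. For $n=1$ we give a symmetry preserving floating point implementation, assuming mixed stable matrix inversion.

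## 1. Introduction

The evolution of a periodically driven system over one period $T$ is a unitary matrix $U$. One wants a Hermitian $H_F$ with $e^{-iTH_F}=U$ that inherits any time reversal or chiral symmetry of the drive. The hard part is the first square root of $U$. After that the spectrum is far from the branch cut, and the logarithm is well conditioned.

Loring and Vides [10] compute this root with an iteration of Higham, Mackey, Mackey and Tisseur [7], restoring unitarity and symmetry after every step. They observe small backward errors even when the gap at $-1$ is so small that rounding decides which root is found. Their iteration takes about $\log_3(1/\ell)$ steps to open a gap of size $\ell$. Is this slowness the price of the accuracy, and if so, how much of it must be paid?

The fastest iterations of this kind are due to Gawlik [3], and use the best unimodular approximants found by Gawlik and Nakatsukasa [4]. In degree $2n+1$ they open the gap in about $\log_{2n+1}\log(1/\ell)$ steps. Gawlik gives numerical evidence that they are backward stable, and leaves the required commutator estimate as an open problem. This suggests that speed costs nothing.

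We find that it has a cost. A fast step can *fold* the spectrum, sending two eigenvalues from the same side of $-1$ to points close to $-1$ on opposite sides. A rounding error that mixes their eigenvectors is then no longer a small error in $U$. We measure folding by a number $\kappa\geq 1$. A fold of size $\kappa$ can always amplify an error by $\kappa$. For steps that move no eigenvalue toward $-1$, folding is the only source of instability.

We then show that a step of degree $2n+1$ taking the gap from $\ell$ to $\ell'$ obeys
$$(\ell')^{n+1}\le C_n\,\kappa^n\,\ell ,$$
and that this is sharp apart from the constant. So stability changes the base of the outer logarithm in the step count from $2n+1$ to $n+1$. In degree three, the best stable rate is reached by replacing the weight $3$ in the iteration of [10] by $1+2c$, where $c$ runs through $\ell,\ell^{1/2},\ell^{1/4},\dots$.

The closest earlier analysis is that of Nakatsukasa and Higham [12]. They prove that an iteration for the polar decomposition is backward stable if its steps are mixed stable and do not shrink singular values relative to the largest. We use their error model, and half of the proof of Theorem 3.1 adapts their idea. Their criterion sees only the Hermitian part of our iterates, in which folding is invisible. Weighted Halley steps go back to [11], and geometrically spaced nodes to Newman [13]. Some symmetry classes can also be treated through the Schur or CS decomposition [9, 5], and our lower bounds do not concern those methods.

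The lower bounds are worst-case statements, and we report no numerical experiments. For $n\ge2$ we analyze the new iterations only in the error model of Section 2.

Section 2 sets up the iterations and the error model. Section 3 relates folding to backward error, and Section 4 relates it to speed. Section 5 treats floating point arithmetic and inputs with no gap.

## 2. Iterations, with symmetries

### 2.1 Structured unitaries

All norms are spectral norms unless marked otherwise, and constants in $O(\cdot)$ are absolute. We write $\operatorname{Re}M=(M+M^\dagger)/2$ and $\operatorname{Im}M=(M-M^\dagger)/2i$, and
$$\operatorname{gap}(U)=\tfrac12\operatorname{dist}(-1,\sigma(U)).$$

A *symmetry* is a map $\tau(M)=QM^\flat Q^\dagger$, where $Q$ is unitary and $M^\flat$ is one of $M$, $M^\top$, $\overline M$, $M^\dagger$. It is a real-linear isometry, preserves or reverses products, and commutes with adjoints and with real rational functions. Fix a finite group $G$ of symmetries, and call a matrix *structured* if $G$ fixes it. This covers the generic, real, complex symmetric and self-dual classes of [10]. It also covers the chiral class, with $\tau(M)=\Gamma M^\dagger\Gamma$.

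Call a unitary $V$ an *$\varepsilon$-root* of $U$ if
$$\|V^2-U\|\le\varepsilon,\qquad \operatorname{Re}V\ge-\varepsilon I .$$
If $V$ is structured and $\varepsilon\le1/2$, then the principal logarithm of $V$ is structured and well conditioned. Thus $H_F=(2i/T)\log V$ has the required symmetries, with $\|e^{-iTH_F}-U\|\le\varepsilon$ and $T\|H_F\|\le\pi+3\varepsilon$.

### 2.2 Rational steps

Let $n\ge1$. A *step of type $n$* is a function $f(z)=zh(z^2)$, where $h$ is a real rational function of degree at most $n$, with $h(1)=1$ and $|h|=1$ on the unit circle. It acts on pairs of unitaries by
$$(Y,Z)\mapsto\bigl(Yh(ZY),\,h(ZY)Z\bigr). \tag{2.1}$$
As in [6, Ch. 6], we identify the pair with the unitary
$$X=\begin{bmatrix}0&Y\\ Z&0\end{bmatrix},$$
so that (2.1) becomes $X\mapsto f(X)$. The iteration of [10] starts at $(U,I)$ and always uses $h(w)=(3+w)/(1+3w)$.

For a structured unitary $Y$, put $\tau_Y(M)=Y^{-1}\tau(YM)$. This is $\tau(M)$ if $\tau$ preserves products and $Y^{-1}\tau(M)Y$ if it reverses them. So the $\tau_Y$ form a group of symmetries, which fixes $M$ exactly when $YM$ is structured. If $Z$ is structured, this group fixes $ZY$, and so $Yh(ZY)$ is structured. Likewise $h(ZY)Z=Zh(YZ)$ is structured.

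### 2.3 Inexact runs and folds

Let $0<\delta\le10^{-2}$. A *$\delta$-run* of the steps $f_0,\dots,f_{m-1}$ on $U$ consists of pairs of unitaries $X_0=(U,I),\tilde X_0,X_1,\tilde X_1,\dots,X_m$ with
$$\|\tilde X_k-X_k\|\le\delta,\qquad \|X_{k+1}-f_k(\tilde X_k)\|\le\delta .$$
It has *converged* if $\|Z_mY_m-I\|\le3\delta$, and its *output* is $V=Y_m$.

The *angles* of $X$ are the $\theta\in[-\pi/2,\pi/2]$ for which $e^{i\theta}$ or $-e^{i\theta}$ is an eigenvalue. The least value of $\cos\theta$ is the least singular value of $\operatorname{Re}X$, and for $X_0$ it equals $\operatorname{gap}(U)$.

Given a step, write $f(e^{i\theta})=e^{i\theta'}$. The step is *inward* if $|\theta'|\le|\theta|$ whenever $|\theta|\le\pi/2$. Suppose that $|\theta'|\le\pi/2$ on a set $\Omega$ of angles. The *fold* of $f$ on $\Omega$ is the least $\kappa\in[1,\infty]$ for which there is a sign $s=\pm1$ such that every $\theta\in\Omega$ satisfies
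$$s\,\theta\theta'\ge0\qquad\text{or}\qquad\cos\theta'\ge1/\kappa. \tag{2.2}$$
The map $\theta\mapsto\theta'$ is odd. So if it sends $[0,\Theta]$ onto $[-\alpha,\beta]$, the fold on $[-\Theta,\Theta]$ is $\sec\min(\alpha,\beta)$.

For a sequence of steps, let $\Theta_0=\arccos\ell$, and let $[-\Theta_{k+1},\Theta_{k+1}]$ be the image of $[-\Theta_k,\Theta_k]$ under $f_k$. The sequence is *admissible for the gap $\ell$* if every $\Theta_k<\pi/2$ and $\Theta_k\to0$. Its *gaps* are $\ell_k=\cos\Theta_k$. Its *folds* $\kappa_k$ are those of $f_k$ on $[-\Theta_k,\Theta_k]$.

## 3. Backward stability of unitary square roots

### 3.1 Small folds

Put $\omega(\delta)=\delta\log\log(1/\delta)$. Aleksandrov and Peller [1] prove that, for an absolute constant $C$,
$$\bigl\||A|-|B|\bigr\|\le C\|A-B\|\log\Bigl(2+\log\frac{\|A\|+\|B\|}{\|A-B\|}\Bigr).$$
For Hermitian contractions at distance at most $3\delta$, this bound is $O(\omega(\delta))$.

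**Theorem 3.1.** *Consider a converged $\delta$-run of $m\ge1$ inward steps on a unitary $U$. If each $f_k$ has fold at most $\kappa$ on the angles of $\tilde X_k$, then the output is an $O(\kappa m^2\omega(\delta))$-root of $U$.*

*Proof.* We fix the output and work backward. The pair $S=(V,V^\dagger)$ is a Hermitian unitary, and $\|X_m-S\|\le3\delta$. Define
$$\rho(X)=\bigl\||\operatorname{Re}X|-S\operatorname{Re}X\bigr\|,\qquad \gamma(X)=\bigl\|[S,\operatorname{Im}X]\bigr\| .$$
Both vanish at $S$. Moving $X$ by at most $3\delta$ changes each by $O(\omega(\delta))$.

Let $X=\tilde X_k$ and $f=f_k$, and put $B=\operatorname{Re}X$ and $B'=\operatorname{Re}f(X)$. On an eigenvector of $X$ these act as $\pm\cos\theta$ and $\pm\cos\theta'$, with the same sign, and $0\le\cos\theta\le\cos\theta'$. Hence $B=B'P$ and $|B|=|B'|P$ for a contraction $P$. This gives
$$\rho(X)\le\rho(f(X)). \tag{3.1}$$

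Next take $s$ as in (2.2). In the first case of (2.2),
$$|\sin\theta-s\sin\theta'|=\sin|\theta|-\sin|\theta'|\le1-\sin|\theta'|\le\cos\theta' .$$
In the second case the left side is at most $2\le2\kappa\cos\theta'$. Therefore
$$J:=\operatorname{Im}X-s\operatorname{Im}f(X)=B'Q,$$
where $Q$ is a Hermitian function of $X$ with $\|Q\|\le2\kappa$. The matrix $SJ$ is within $2\kappa\rho(f(X))$ of the Hermitian matrix $|B'|Q$. Since $[S,J]=SJ-(SJ)^\dagger$, we get
$$\gamma(X)\le\gamma(f(X))+4\kappa\,\rho(f(X)). \tag{3.2}$$

The passage from $X_0$ to $S$ consists of $m$ exact steps and $2m+1$ perturbations. By (3.1), $\rho=O(m\omega(\delta))$ throughout. By (3.2), $\gamma(X_0)=O(\kappa m^2\omega(\delta))$. Moreover
$$\|[S,X_0]\|\le2\rho(X_0)+\gamma(X_0),\qquad \operatorname{Re}(SX_0)\ge-\bigl(\rho(X_0)+\tfrac12\gamma(X_0)\bigr)I .$$
Finally $SX_0=V\oplus V^\dagger U$ and $X_0S=UV^\dagger\oplus V$. So $\|[S,X_0]\|=\|V^2-U\|$, and $\operatorname{Re}V$ is a diagonal block of $\operatorname{Re}(SX_0)$. ∎

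The proof uses no linearization, which is why it allows $-1$ in the spectrum of $U$.

### 3.2 Large folds

**Theorem 3.2.** *Let a sequence of steps be admissible for the gap $\ell$, and let $\kappa_k$ be any one of its folds. There is a complex symmetric $2$-by-$2$ unitary $U$ with $\operatorname{gap}(U)\ge\ell$ that has, for all large $m$, a converged $\delta$-run of length $m$ with*
$$\|V^2-U\|\ge\min(\kappa_k\delta,1).$$
*The run consists of complex symmetric unitaries, and is exact apart from one perturbation of $X_{k+1}$.*

*Proof.* Write $\kappa_k=\sec\psi$. The image of $[0,\Theta_0]$ under the first $k$ steps is an interval containing $0$ and one of $\pm\Theta_k$. Its image under $f_k$ therefore contains both $\psi$ and $-\psi$. Choose $z,w$ with arguments in $[0,\Theta_0]$ that the first $k+1$ steps send to $e^{i\psi}$ and $e^{-i\psi}$. Let $D$ be diagonal with $D^2=\operatorname{diag}(z,w)$, and let $U=D^4$.

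For unitaries $A$ and $B$, every step commutes with the substitution
$$(Y,Z)\mapsto(AYB,\,B^{-1}ZA^{-1}).$$
It also sends $(\Phi,\Phi)$ to $(f(\Phi),f(\Phi))$. Taking $A=B=D$ and starting from $\Phi=D^2$, we find that the exact iterate $X_{k+1}$ is
$$(D\Phi D,\ D^{-1}\Phi D^{-1}),\qquad \Phi=\cos\psi\,I+i\sin\psi\,\sigma_z .$$
Here and below $\sigma_x,\sigma_z$ are Pauli matrices.

Let $\phi=\min(\kappa_k\delta,1)$ and $E=e^{i\phi\sigma_x/2}$. Replace this iterate by
$$(DE\Phi ED,\ D^{-1}E^{-1}\Phi E^{-1}D^{-1}),$$
which is again a pair of complex symmetric unitaries. Since $E\sigma_zE=\sigma_z$,
$$\|E^{\pm1}\Phi E^{\pm1}-\Phi\|=\cos\psi\,\|E^{\pm2}-I\|\le\phi/\kappa_k\le\delta .$$

Continue exactly. The remaining steps send $\Phi$ toward $I$. So $Z_mY_m\to I$ and $Y_m\to V_\infty=DE^2D$. Now
$$V_\infty^2-U=DE^2\,(D^2E^2-E^{-2}D^2)\,D,\qquad D^2E^2-E^{-2}D^2=i(z+w)\sin\phi\;\sigma_x .$$
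As $z$ and $w$ lie in the same quadrant, $\|V_\infty^2-U\|\ge\sqrt2\sin\phi>\phi$. ∎

The other symmetry classes of [10] give no protection. Applying $M\mapsto M\oplus M$ to this run makes it self-dual. Applying $M\mapsto M\oplus\overline M$ makes it chiral, with $\Gamma$ exchanging the summands, and also real in a suitable basis.

## 4. The price of speed

### 4.1 A family of steps

Given nodes $c_1,\dots,c_n>0$, put
$$p(z)=(1+z)\prod_{j=1}^n(z^2+2c_jz+1),\qquad f(z)=\frac{p(z)-p(-z)}{p(z)+p(-z)} .$$
Then $(1-f)/(1+f)=p(-z)/p(z)$. With $x=\cos\theta$ and $x'=\cos\theta'$, this gives
$$\tan\frac{\theta'}2=\tan\frac\theta2\,\prod_j\frac{x-c_j}{x+c_j},\qquad \frac{1-x'}{1+x'}=\frac{1-x}{1+x}\prod_j\Bigl(\frac{x-c_j}{x+c_j}\Bigr)^2. \tag{4.1}$$
So $f$ is an inward step of type $n$. If all $c_j=1$ it is the *Padé step*, which has fold $1$ on all of $[-\pi/2,\pi/2]$. For $n=1$ and node $c$,
$$h(w)=\frac{a+w}{1+aw}=\frac1a\Bigl(1+\frac{4c(1+c)}{1+aw}\Bigr),\qquad a=1+2c. \tag{4.2}$$
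The choice $c=1$ is the step used in [10].

**Lemma 4.1.** *Let $0<q\le r\le1$ and $\ell=q^{n+1}r^n$, and take $c_j=q^{2\lceil j/2\rceil}r^{2\lfloor j/2\rfloor}$.*

1. *On the angles with $x\ge\ell$, we have $x'\ge q$ and the fold is at most $1/r$.*
2. *If $r=1$, then on the angles with $x\ge\ell/2$, we have $x'\ge4q/5$ and the fold is at most $5/4$.*

*Proof.* (1) Put $c_0=1$. Keeping one factor in (4.1) shows that $x'\ge\min(x/c_j,c_j/x)$ for each $j\ge0$. The ratios $c_{j+1}/c_j$ are alternately $q^2$ and $r^2$. Also $\ell=qc_n$ for even $n$, and $\ell=rc_n$ for odd $n$. So every $x\in[\ell,1]$ is within a factor $q$ of some $c_j$, and $x'\ge q$.

The first product in (4.1) is negative only on the intervals $(c_{2i},c_{2i-1})$ and, for odd $n$, on $[\ell,c_n)$. There $x$ is within a factor $r$ of a node, so $x'\ge r$.

(2) It remains to treat $\ell/2\le x\le\ell$. Keeping the squared factor with $j=n$ gives $x'\ge2t/(1+t^2)$, where $t=x/c_n\le1$. For even $n$ we have $t\ge q/2$, so $x'\ge4q/5$, and the first product in (4.1) is nonnegative. For odd $n$ we have $t\ge1/2$, so $x'\ge4/5$. ∎

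### 4.2 Gaps versus folds

Apart from a constant, no step does better than those in Lemma 4.1(1).

**Theorem 4.2.** *Let a sequence of steps of type $n$ be admissible for the gap $\ell$.*

1. *With $C_n=2^{2n+1}e^{n(2n+3)}$, we have $\ell_{k+1}^{\,n+1}\le C_n\,\kappa_k^n\,\ell_k$ for every $k$.*
2. *If every fold is at most $\kappa$ and $\ell_m\ge1/4$, then*
$$(n+1)^m\ge\frac{\log(1/\ell)}{\log\kappa+2n+6}.$$

*Proof.* (1) The quantity $\xi=(1+\sin\theta)/\cos\theta$ is a Möbius function of $e^{i\theta}$. In this coordinate $f_k$ becomes a real rational function $R$ of degree at most $2n+1$. Since $f_k$ is real, is odd and fixes $1$,
$$R(-\xi)=-R(\xi),\qquad R(1/\xi)=1/R(\xi),\qquad R(1)=1 .$$
In particular $|R|=1$ on the unit circle.

As $R$ is odd, each of $0$ and $\infty$ is a zero or a pole. That leaves at most $4n$ zeros and poles, which come in quadruples $\pm\zeta_j^{\pm1}$ with $|\zeta_j|>1$. Hence
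$$R(\xi)=\xi^{d}\prod_j\left(\frac{1-\zeta_j^{-2}\xi^2}{1-\zeta_j^{-2}\xi^{-2}}\right)^{e_j},$$
with $d$ an odd integer, $e_j=\pm1$, and at most $n$ factors.

Put $t_j=\log|\zeta_j|$ and
$$g(t)=dt+2\sum_je_j\max(t-t_j,0).$$
This function is piecewise linear with $g(0)=0$. Its slopes are odd integers, and so have modulus at least one. For $|y|\le e^{-1}$ we have $\bigl|\log|1-y|\bigr|\le1/2$. Therefore
$$\bigl|\log|R(e^t)|-g(t)\bigr|\le n\quad\text{if } t\ge\tfrac12\text{ and all }|t-t_j|\ge\tfrac12. \tag{4.3}$$

When $\xi=e^t$ we have $\sec\theta=\cosh t$. Define $L_k,K_k\ge0$ by $\cosh L_k=1/\ell_k$ and $\cosh K_k=\kappa_k$. On $[0,L_k]$, the function $\log R(e^t)$ has range $[-K_k,L_{k+1}]$ or $[-L_{k+1},K_k]$.

The $t_j$ cut $[0,L_k]$ into at most $n+1$ intervals. If the first is $[0,b]$ with $b\ge1$, then (4.3) at $b-\frac12$ gives $b-\frac12\le L_{k+1}+n$. So in any case the first interval has length at most $L_{k+1}+n+1$. If another is $[a,b]$ with $b-a\ge1$, then (4.3) at $a+\frac12$ and $b-\frac12$ gives $b-a-1\le L_{k+1}+K_k+2n$. Adding the lengths,
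$$L_k\le(n+1)L_{k+1}+n(K_k+2n+3). \tag{4.4}$$
Now use $\log y\le\operatorname{arcosh}y\le\log2y$.

(2) With $b=\log(2\kappa)+2n+3$, inequality (4.4) gives $L_k+b\le(n+1)(L_{k+1}+b)$. Hence $\log(1/\ell)\le(n+1)^m(\log8+b)$, and $\log16<3$. ∎

**Corollary 4.3.** *Let a sequence of steps of type $n$ be admissible for the gap $\ell$. Suppose every converged $\delta$-run on a $2$-by-$2$ unitary with gap at least $\ell$ has $\|V^2-U\|\le A\delta$, where $A\delta<1$. Then reaching $\ell_m\ge1/4$ requires*
$$m\ge\log_{n+1}\log(1/\ell)-\log_{n+1}(\log A+2n+6).$$

*Proof.* By Theorem 3.2, every fold is at most $A$. Apply Theorem 4.2(2). ∎

The Zolotarev step for $\Theta$ is the step of type $n$ that minimizes $\max|\arg(f(z)/\operatorname{sign}z)|$ over the arcs $z=\pm e^{i\theta}$, $|\theta|\le\Theta$. It is optimal among all unimodular rational functions of degree at most $2n+1$ ([4], [3, Theorem 2.1]). Using it with $\Theta=\Theta_k$ at each stage gives an admissible sequence [3, Theorems 2.3 and 3.2].

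**Corollary 4.4.** *The Zolotarev iteration of type $n$ for the gap $\ell$ has a converged $\delta$-run, on an input with gap at least $\ell$, with*
$$\|V^2-U\|\ge\min\bigl(C_n^{-1/n}\,\ell^{-1/(2n+1)}\,\delta,\ 1\bigr).$$
*Only the first iterate is perturbed.*

*Proof.* Optimality and Lemma 4.1(1) with $q=r$ give $\ell_1\ge\ell^{1/(2n+1)}$. Theorem 4.2(1) then gives $\kappa_0\ge C_n^{-1/n}\ell^{-1/(2n+1)}$. Apply Theorem 3.2. ∎

**Remark 4.5.** For $n=1$ and $\ell=10\delta$ this error is at least a constant times $\delta^{2/3}$. The run is also a run of the sign iteration of [3] on the $4$-by-$4$ unitary $X_0$, and $\|[X_m,X_0]\|$ tends to $\|V_\infty^2-U\|$.

The perturbation can even be made small entry by entry. For $n=1$ the Zolotarev step has the form (4.2), so it is inward. As $\ell\to0$ we therefore have $z,w\to i$, and so $Y_1\to-\sigma_z$ and $Z_1\to\sigma_z$. After a rotation of the basis through $\pi/8$, all their entries have modulus near $1/\sqrt2$. The perturbation then changes each entry by a relative amount of at most $2\delta$. So the estimate asked for in [3, §3.3], that these commutators stay at the level of the unit roundoff, does not hold for all errors allowed by the standard model of rounding.

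### 4.3 A fast stable iteration

Put $\lambda_k=\ell^{(n+1)^{-k}}$. While $\lambda_k<1/2$, let $f_k$ be the step of Lemma 4.1 with $r=1$ and $q=\lambda_{k+1}$. After that let $f_k$ be the Padé step.

**Theorem 4.6.** *Let $10\delta\le\ell\le1/2$. There is a number*
$$m=\log_{n+1}\log(1/\ell)+\log_{2n+1}\log(1/\delta)+O(1)$$
*such that every $\delta$-run of $f_0,\dots,f_{m-1}$ on a unitary $U$ with $\operatorname{gap}(U)\ge\ell$ has converged. Its output is an $O(\delta(\log\log(1/\delta))^3)$-root of $U$.*

*Proof.* The first $k$ with $\lambda_k\ge1/2$ is $k_0=\lceil\log_{n+1}\log_2(1/\ell)\rceil$. A perturbation of size $\delta$ changes the least singular value of $\operatorname{Re}X$ by at most $\delta$. Also $\frac45\lambda_{k+1}-2\delta\ge\frac12\lambda_{k+1}$. By Lemma 4.1(2) and induction, the angles of $\tilde X_k$ satisfy $\cos\theta\ge\lambda_k/2$ for all $k\le k_0$. Every fold in the run is therefore at most $5/4$.

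For $k\ge k_0$, let $v_k$ be the largest value of $\tan(|\theta|/2)$ over the angles of $\tilde X_k$. Then $v_{k_0}\le\sqrt{3/5}$. A Padé step raises this quantity to the power $2n+1$, after which $\cos\theta\geq0.6$. Where $\cos\theta\ge1/2$, the derivative of $\tan(\theta/2)$ with respect to $\sin\theta$ is at most $4/3$. Since $\max|\sin\theta|=\|\operatorname{Im}X\|$, we obtain
$$v_{k+1}\le v_k^{2n+1}+3\delta .$$

Thus $v_{k_0+2}\le1/4$. From then on, either $2v_{k+1}\le(2v_k)^{2n+1}$ or $v_{k+1}\le6\delta$. So $v_k\le6\delta$ after $\log_{2n+1}\log(1/\delta)+O(1)$ further steps, and this bound persists. One more step gives $\|ZY-I\|\le4(6\delta)^3+2\delta\le3\delta$. Theorem 3.1 finishes the proof. ∎

The gap reaches $1/4$ within $k_0$ steps. By Theorem 4.2(2), this is optimal for iterations with bounded folds, up to an additive constant depending on $n$ and the bound. By Corollary 4.3, the leading term cannot be improved even if errors may grow by a power of $\log(1/\ell)$.

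## 5. Enforcing symmetries in floating point

Let $u$ be the unit roundoff multiplied by the usual dimensional factor, and assume it is below a small absolute constant. We assume that sums, products, scalar multiples and averages over $G$ are computed with error $O(u)$ relative to the norms of their arguments. We also assume, as in [2, 12], that inversion is *mixed stable*: the computed inverse of $M$ is
$$(M+E)^{-1}+F,\qquad\|E\|\le u\|M\|,\quad\|F\|\le u\|(M+E)^{-1}\| .$$
The input is stored to within $u$ of a structured unitary $U$.

The two corrections used in [10] are
$$\mathcal N(M)=\tfrac12\bigl(M+M^{-\dagger}\bigr),\qquad \mathcal A(M)=\frac1{|G|}\sum_{\tau\in G}\tau(M),$$
where $M^{-\dagger}=(M^\dagger)^{-1}$.

### 5.1 A fixed weight

Algorithm 2 of [10] performs the step (4.2) with $c=1$, and then applies $\mathcal A\mathcal N$ to $Y$ and to $Z$. It stops when successive values of $Y$ agree to within a tolerance.

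**Theorem 5.1.** *Suppose that algorithm stops after $m$ steps, with a tolerance of at most $u^{1/3}$. Then its result is within $O(u)$ of a structured $O(m^2u\log\log(1/u))$-root of $U$. No gap is required.*

*Proof.* Let $Y$ be a structured unitary and $E$ be small. Then
$$\mathcal N(Y(I+E))=Y\bigl(I+\tfrac12(E-E^\dagger)\bigr)+O(\|E\|^2).$$
Let $K$ be the average of $\frac12(E-E^\dagger)$ over the $\tau_Y$. Then
$$\mathcal A\mathcal N(Y(I+E))=Ye^K+O(\|E\|^2), \tag{5.1}$$
and $Ye^K$ is a structured unitary.

Let $C_0u$, with $C_0\geq1$, bound the rounding error in evaluating $\mathcal A\mathcal N$ near a unitary. Suppose the stored pair is within $2C_0u$ of a pair $X_k$ of structured unitaries. Since $\|(I+3Z_kY_k)^{-1}\|\le1/2$, the computed step is within $O(u)$ of $f(X_k)$. By (5.1), the corrected pair is within $C_0u+O(u^2)\le2C_0u$ of a pair $X_{k+1}$ of structured unitaries, and $\|X_{k+1}-f(X_k)\|=O(u)$. By induction we have an $O(u)$-run.

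On the unit circle $|1-w|\le2|h(w)-1|$. So the stopping test gives $\|Z_{m-1}Y_{m-1}-I\|=O(u^{1/3})$, and then (4.1) gives $\|Z_mY_m-I\|=O(u)$. Apply Theorem 3.1 with $\kappa=1$. ∎

### 5.2 A varying weight

For small $c$ the step (4.2) is ill conditioned. Its computed value can be about $u/c$ away from being unitary or structured, so the corrections are much larger than $u$. Nevertheless they cost almost nothing in backward error.

Let $\Pi(M)=\lim_j\mathcal N^j\mathcal A(M)$, the unitary polar factor of $\mathcal A(M)$. The next lemma rests on the classical fact that linear fractional images of operator balls are convex. We verify the case we need.

**Lemma 5.2.** *Let $h$ be as in (4.2), with $0<c\le1$, and let $Y,Z$ be structured unitaries. If $\|M-ZY\|\le\eta\le c/200$, then $\|h(M)-h(ZY)\|\le12\eta/c$, and*
$$\Pi(Yh(M))=Yh(\tilde ZY)$$
*for a structured unitary $\tilde Z$ with $\|\tilde Z-Z\|\le3\eta$.*

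*Proof.* Put $W=ZY$ and
$$\mathcal D=\{A:\ \|(A-W)\xi\|\le\eta\|(A+W)\xi\|\ \text{ for all vectors }\xi\}.$$
This compact set contains the ball of radius $\eta$ about $W$, and lies in the ball of radius $3\eta$. It consists of the $A$ for which $K=(A-W)(A+W)^{-1}$ exists and has norm at most $\eta$.

Replacing $A$ by $A^{-\dagger}$ replaces $K$ by $-K^\dagger$. Also $(A+W)^{-1}(A-W)=W^{-1}KW$, and each $\tau_Y$ fixes $W$. So $\mathcal D$ is invariant under $A\mapsto A^{-\dagger}$ and under the $\tau_Y$.

We have $\|(I+aW)^{-1}\|\le1/(2c)$, and $\|(I+aA)^{-1}\|\le1/c$ on $\mathcal D$. The resolvent identity then gives $\|h(A)-h(W)\|\le12\eta/c$ on $\mathcal D$. Since $h$ is real and $h(1/w)=1/h(w)$, the compact set $\mathcal B=h(\mathcal D)$ has the same invariances as $\mathcal D$.

We claim that $\mathcal B$ is convex. The inverse of $C=h(A)$ is $A=(aI-C)(aC-I)^{-1}$. Substituting $\xi=(aC-I)\zeta$ turns the definition of $\mathcal D$ into
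$$\|(aI+W)\zeta-(I+aW)C\zeta\|\le\eta\,\|(aI-W)\zeta-(I-aW)C\zeta\|\quad\text{for all }\zeta. \tag{5.2}$$
Conversely, (5.2) forces $aC-I$ to be invertible, because $aC\zeta=\zeta$ makes both vectors in (5.2) equal to $(a-a^{-1})\zeta$. So (5.2) characterizes $\mathcal B$.

For fixed $\zeta$, the difference of the squares of the two sides of (5.2) is a quadratic function of $C\zeta$. Its quadratic part is at least $(4c^2-16\eta^2)\|C\zeta\|^2\ge0$. This proves the claim.

It follows that $Y\mathcal B$ is invariant under $\mathcal A$ and $\mathcal N$. Hence $\Pi(Yh(M))=Yh(A)$ for some $A\in\mathcal D$. As $h(A)$ is unitary and fixed by the $\tau_Y$, so is $A$. Take $\tilde Z=AY^{-1}=Y^{-1}(YA)Y^{-1}$. ∎

> **Algorithm 1.** Accelerated symmetry enforcing square root.
>
> **Input:** a structured unitary $U$, and $\ell\le1/2$ with $\operatorname{gap}(U)\ge\ell$.
>
> **Output:** $V$, nearly a structured unitary, with $V^2\approx U$.
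>
> Set $Y\leftarrow U$, $Z\leftarrow I$, $c\leftarrow\ell$. Repeat $m$ times:
>
> 1. If $c\ge1/2$, set $c\leftarrow1$. Set $a\leftarrow1+2c$.
> 2. $C\leftarrow a^{-1}\bigl(I+4c(1+c)(I+aZY)^{-1}\bigr)$
> 3. $Y'\leftarrow\Pi(YC)$
> 4. $Z\leftarrow\Pi(Y^\dagger Y'Z)$
> 5. $Y\leftarrow Y'$, $c\leftarrow\sqrt c$
>
> Return $V=Y$.

**Theorem 5.3.** *Put $\Lambda=\log\log(1/u)$. There is an absolute constant $C_*$ such that the following holds if $\ell\ge C_*u\Lambda$. With*
$$m=\log_2\log(1/\ell)+\log_3\log(1/u)+O(1),$$
*Algorithm 1 returns a matrix within $O(u\Lambda)$ of a structured $O(u\Lambda^4)$-root of $U$. It uses $O(\Lambda)$ matrix products and inversions in total.*

*Proof.* The polar factor is Lipschitz, with an absolute constant, on matrices with singular values in $[4/5,6/5]$. The map $\mathcal N$ preserves it and converges to it quadratically [6, Ch. 8]. So within $1/5$ of a structured unitary, $\Pi$ is Lipschitz, and $O(\Lambda)$ applications of $\mathcal N$ compute it with error $O(u\Lambda)$.

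Suppose the stored pair is within that distance of structured unitaries $(Y,Z)$. By mixed stability, line 2 produces $h(M)+O(u)$ with $\|M-ZY\|\le\eta=O(u\Lambda)$. For large $C_*$ we have $\eta\le c/200$. By Lemma 5.2, line 3 produces $Yh(\tilde ZY)+O(u\Lambda)$, where $\|\tilde Z-Z\|\le3\eta$.

The argument of $\Pi$ in line 4 is then $h(\tilde ZY)\tilde Z+O(u\Lambda)$. The same holds for its value, because $\Pi$ fixes structured unitaries. Both new matrices are computed values of $\Pi$, so the induction hypothesis holds again with the same constant.

We thus have an $O(u\Lambda)$-run of structured unitaries, with $\tilde X_k=(Y,\tilde Z)$. Theorem 4.6 with $n=1$ gives the error bound.

After the first pass $c\ge\sqrt\ell$, so the arguments of $\Pi$ are within $O(\sqrt{u\Lambda})$ of structured unitaries. A bounded number of applications of $\mathcal N$ then suffices in each pass. This gives the operation count. ∎

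### 5.3 Opening a gap with disorder

Loring and Vides suggest a random perturbation for inputs with $-1$ in the spectrum. This supplies the gap that Algorithm 1 needs whenever a structured logarithm exists. In the chiral class with balanced $\Gamma$, that means $\operatorname{sig}(U\Gamma)=0$ [10]. The proof below compares a function with its gradient, as in the anticoncentration arguments of Kane [8]. We have not tried to optimize the power of $N$.

**Lemma 5.4.** *Let $U=e^L$ be $N$-by-$N$, with $L$ structured and skew-Hermitian, and let $0<\varepsilon\le1/4$. In a Frobenius-orthonormal basis of the structured skew-Hermitian matrices, let $K$ have independent coordinates uniform on $[-\varepsilon/N,\varepsilon/N]$. Put $Q=(I+K)(I-K)^{-1}$. Then $U'=QUQ$ is a structured unitary within $4\varepsilon$ of $U$, and for $\ell\le1/2$,*
$$\mathbb P\bigl(\operatorname{gap}(U')<\ell\bigr)\le32N^6\ell/\varepsilon .$$

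*Proof.* There are at most $N^2$ coordinates, so $\|K\|\le\varepsilon$ and the first claim follows. Consider
$$F(K)=\det(I+U')=\frac{\det\bigl((I-K)^2+(I+K)U(I+K)\bigr)}{\det(I-K)^2}.$$
It is nonzero at $K=-tL$ for small $t>0$, and hence almost everywhere.

Where $F\neq0$, the matrix $\Xi=(U'-I)(U'+I)^{-1}$ is structured and skew-Hermitian. The derivative of $\log|F|$ in a direction $\dot K$ is $\frac12\operatorname{tr}(\Xi\Delta)$, where
$$\Delta=\dot QQ^{-1}+Q^{-1}\dot Q=2(I-K)^{-1}\dot K(I+K)^{-1}+2(I+K)^{-1}\dot K(I-K)^{-1}.$$
Here $\|\Delta-4\dot K\|_F\le8\varepsilon\|\dot K\|_F$. Taking $\dot K=-\Xi$ shows that the gradient of $\log|F|$ has norm at least $\|\Xi\|_F$.

If $\operatorname{gap}(U')<\ell$ then $\|\Xi\|\ge1/(2\ell)$. So some partial derivative of $\log|F|$ has modulus at least $1/(2N\ell)$. On almost every coordinate line, $F$ is a rational function with at most $4N$ complex zeros and poles. The coordinate must lie within $8N^2\ell$ of one of them. That set has length at most $64N^3\ell$, and so probability at most $32N^4\ell/\varepsilon$. Sum over the coordinates. ∎

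Take $\ell=C_*u\Lambda$ and $\varepsilon=32N^6\ell/p$, and assume $\varepsilon\le1/4$. With probability at least $1-p$, Algorithm 1 applied to $U'$ then returns a matrix within $O(u\Lambda)$ of a structured $O(N^6u\Lambda/p+u\Lambda^4)$-root of $U$. This holds for every $U$ that has a structured logarithm, and takes $O(\log\log(1/u))$ matrix products and inversions.

## References

1. A. B. Aleksandrov and V. V. Peller, Estimates of operator moduli of continuity, *J. Funct. Anal.* 261 (2011).
2. R. Byers and H. Xu, A new scaling for Newton's iteration for the polar decomposition and its backward stability, *SIAM J. Matrix Anal. Appl.* 30 (2008).
3. E. S. Gawlik, Iterations for the unitary sign decomposition and the unitary eigendecomposition, arXiv:2011.12449.
4. E. S. Gawlik and Y. Nakatsukasa, Zolotarev's fifth and sixth problems, arXiv:2011.10877.
5. E. S. Gawlik, Y. Nakatsukasa and B. D. Sutton, A backward stable algorithm for computing the CS decomposition via the polar decomposition, arXiv:1804.09002.
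6. N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, 2008.
7. N. J. Higham, D. S. Mackey, N. Mackey and F. Tisseur, Functions preserving matrix groups and iterations for the matrix square root, *SIAM J. Matrix Anal. Appl.* 26 (2005).
8. D. M. Kane, The correct exponent for the Gotsman–Linial conjecture, *Comput. Complexity* 23 (2014).
9. T. A. Loring, Computing a logarithm of a unitary matrix with general spectrum, arXiv:1203.6151.
10. T. A. Loring and F. Vides, Computing Floquet Hamiltonians with symmetries, arXiv:2007.06112.
11. Y. Nakatsukasa, Z. Bai and F. Gygi, Optimizing Halley's iteration for computing the matrix polar decomposition, *SIAM J. Matrix Anal. Appl.* 31 (2010).
12. Y. Nakatsukasa and N. J. Higham, Backward stability of iterations for computing the polar decomposition, *SIAM J. Matrix Anal. Appl.* 33 (2012), 460–479.
13. D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964).
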